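# On smoothed cross-information quantities and uniformly valid adaptive R-estimation of regression slopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The level of a rank test does not depend on the error distribution. The standard error of an R-estimator does, through a cross-information quantity that may be infinite and cannot be estimated uniformly well. We remove this obstacle in linear models with $k$ slopes, maximal leverage $h$ and exchangeable errors, provided that $k^2h\to0$. For any nondecreasing score function with a finite third moment, one convex minimization yields a smoothed R-estimator together with its cross-information. In the absence of ties, the studentized estimator satisfies a Berry–Esseen bound that does not involve the error distribution. With ties, the corresponding lower bound on coverage still holds. No density and no moments are required of the errors. For normal scores, a one-step correction retains uniform validity, and its standard error does not exceed that of least squares on any data set. Under i.i.d. errors it attains the Fisher information bound at every density with finite information. Uniformly over all error laws with finite variance, it attains the bound of a slightly smoothed law.

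**Keywords and phrases:** R-estimation, cross-information, asymptotic linearity, adaptive estimation, uniform validity, Chernoff–Savage inequality.

## 1. Introduction

### 1.1. From rank tests to R-estimators

When Hodges and Lehmann [16] turned rank tests into estimators in 1963, the estimators inherited the efficiency properties of the tests. The asymptotic linearity theorems of Jurečková [20] and Koul [24], and the convex formulation of Jaeckel [19], carried these properties over to multiple regression. In particular, the bound of Chernoff and Savage [6] applies: under regular densities, normal scores are asymptotically at least as efficient as least squares.

The most distinctive property of the tests was not inherited. A rank test is valid under every continuous error distribution. An interval of the form "R-estimate plus or minus two standard errors" is justified only under regularity conditions, and only one density at a time.

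### 1.2. Cross-information quantities

Let $\varphi$ be a standardized score function and $G$ an error distribution with continuous density $g$. The asymptotic variance of the R-estimator is proportional to $\mathcal J^{-2}(G)$, where

$$\mathcal J(G)=\mathcal J(\varphi;G):=\int_0^1 g(G^{-1}(u))\,d\varphi(u).\tag{1.1}$$

If the Fisher information $\mathcal I(G)=\int (g')^2/g$ is finite, then (1.1) equals $\int_0^1\varphi\varphi_g$, with $\varphi_g:=-(g'/g)\circ G^{-1}$. This is the *cross-information*.

For Wilcoxon scores, $\mathcal J(G)=\sqrt{12}\int g^2$. A spike of arbitrarily small mass makes this integral arbitrarily large, so uniformly consistent estimation is impossible (see Donoho [8]). For irregular $G$, linearity itself may fail; Knight [22] describes the resulting non-normal limits in the related case of $L_1$ regression. Adaptive estimators, which attain the bound $1/\mathcal I(G)$ without knowledge of $G$, are also known to converge non-uniformly (Klaassen [21]).

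Least squares is no remedy. Consider two samples whose sizes are in the ratio $1:4$, with positive i.i.d. errors having a slowly varying tail. The largest error then dominates the sum of all the others (Darling [7]). Student's statistic is therefore close to $2$ whenever that error falls in the smaller sample, and the 95% interval has limiting coverage 80%.

### 1.3. Earlier work

Four lines of research are relevant.

(a) Cross-information has been estimated from lengths of confidence intervals (McKean and Hettmansperger [27]), by window methods (Koul, Sievers and McKean [25]), and by a line search (Hallin, Oja and Paindaveine [14]). Cassart, Hallin and Paindaveine [5], whose paper is our starting point, give a general form of the line search. They assume asymptotic linearity and a root-$n$ consistent preliminary estimator, and they study consistency at a fixed density.

(b) Smoothed rank estimators are due to Brown and Wang [4] and Heller [15]; see also Tasdan [29]. Zhou, Wang and Zou [31] observe that convolution smoothing of the Wilcoxon loss does not bias the slopes, a fact on which we build. Recent distribution theory for unsmoothed estimators still restricts the errors. Tu et al. [30] require a smooth density, and Ghosh et al. [11] assume a local linearity of the pairwise differences.

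(c) Adaptive estimators were constructed by Beran [1], Stone [28] and Bickel [2], among others. For symmetric location, Gupta, Lee and Price [12] obtain finite-sample error bounds in terms of the Fisher information of a smoothed density. Their smoothing radius must be chosen in relation to the unknown standard deviation. They ask whether this can be avoided, and they ask for a similar theory in regression and two-sample problems.

(d) Exact confidence sets are available by inverting rank tests for the whole parameter vector [13], or the permutation tests of Lei and Bickel [26]. These constructions do not provide a point estimator with a standard error.

### 1.4. Outline of the results

We smooth the residuals and let the data choose the amount of smoothing, in such a way that the cross-information of the smoothed residuals is known. Throughout, the errors are exchangeable and $k^2h$ is small. For fixed $k$, the condition $k^2h\to0$ is Noether's condition, the one used for rank tests.

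Section 2 treats nondecreasing scores with a finite third moment. It establishes asymptotic linearity and the validity of Wald intervals, with remainders that do not depend on the error distribution. Section 3 treats normal scores and adds a one-step correction. The corrected intervals are uniformly valid, never longer than Student's, and efficient under i.i.d. errors with finite Fisher information. To our knowledge, no adaptive estimator was previously known to be asymptotically normal, after studentization, uniformly over all continuous error distributions. Proofs are in the Appendices.

## 2. Distribution-free estimation of cross-information quantities

Consider the model $Y_i=x_i'\vartheta+\varepsilon_i$, $i=1,\dots,n$, with $\vartheta\in\mathbb R^k$ and nonrandom regressors. The errors need not be centered and thus absorb an intercept, so we take $\sum_i x_i=0$. Suppose that $\Sigma:=n^{-1}\sum_i x_ix_i'$ is invertible, and put

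$$c_i:=\Sigma^{-1/2}x_i,\qquad h:=\max_i|c_i|^2/n,\qquad \eta:=k^2h .$$

**Assumption (A).** The vector $(\varepsilon_1,\dots,\varepsilon_n)$ is exchangeable.

This covers i.i.d. errors with any distribution. It also covers a fixed set of errors allocated at random to the design points.

**Assumption (B).** The function $\varphi$ is nondecreasing on $(0,1)$, with $\int\varphi=0$, $\int\varphi^2=1$ and $\int|\varphi|^3<\infty$.

Let $\Phi$ be the standard normal distribution function and $\xi$ an auxiliary standard normal variable. The symbol $\mathsf E$ denotes expectation over auxiliary variables, the data being fixed. Write $G_\tau$ for the convolution of $G$ with $\mathcal N(0,\tau^2)$, and $\|a\|_n^2:=n^{-1}\sum_i a_i^2$.

Let $H_{t,\tau}$ be the convolution of $\mathcal N(0,\tau^2)$ with the empirical distribution of the residuals $Z_i(t):=Y_i-x_i't$. Define

$$D(t,\tau):=\int_0^1\varphi(u)H_{t,\tau}^{-1}(u)\,du .$$

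At $\tau=0$ this is Jaeckel's dispersion. For $\tau>0$, the smoothed scores and the smoothed rank statistic are

$$a_i(t,\tau):=\mathsf E\,\varphi\big(H_{t,\tau}(Z_i(t)+\tau\xi)\big),\qquad S(t,\tau):=n^{-1/2}\sum_i c_i\,a_i(t,\tau).\tag{2.1}$$

We show in Section A.1 that $D$ is jointly convex and that, for $\tau>0$,

$$\nabla_tD=-n^{-1/2}\Sigma^{1/2}S(t,\tau),\qquad \partial_\tau D=\tau\,\mathcal J(H_{t,\tau}).\tag{2.2}$$

In all statements, $\gamma>0$ is one absolute constant, and $C$ denotes constants that depend on $\varphi$ only.

**Proposition 2.1.** *Let Assumptions (A) and (B) hold. With probability at least $1-C\eta^\gamma$,*

$$\Big|S\Big(\vartheta+\frac{\Sigma^{-1/2}s}{\sqrt n\,\mathcal J(H_{\vartheta,\tau})},\,\tau\Big)-S(\vartheta,\tau)+s\Big|\le\eta^{1/20}$$

*simultaneously for all $|s|\le\eta^{-2\gamma}\sqrt k$ and all $\tau>0$ such that $\tau\mathcal J(H_{\vartheta,\tau})\ge\eta^{1/3}/2$.*

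Linearity thus holds as soon as the scale-free quantity $\tau\mathcal J$ is not too small. By (2.2), we can prescribe that quantity by subtracting a linear term from $D$. Let $\bar\lambda:=\int\varphi\,\Phi^{-1}\in(0,1]$.

**Assumption (C).** The number $\lambda$ is nonrandom, and $\eta^{1/3}\le\lambda\le\bar\lambda/2$.

Our estimator is any solution of the convex program

$$(\hat\vartheta,\hat\tau)\in\operatorname*{argmin}_{t\in\mathbb R^k,\ \tau\ge0}\ \{D(t,\tau)-\lambda\tau\}.\tag{2.3}$$

Joint minimization over a scale is in the spirit of Huber's concomitant scale [18]. The form of (2.3) was suggested by high-dimensional regression, where many regressors act like additional Gaussian noise (El Karoui et al. [9]).

If $\hat\tau>0$, write $\hat H:=H_{\hat\vartheta,\hat\tau}$ and $\hat a_i:=a_i(\hat\vartheta,\hat\tau)$. By (2.2),

$$S(\hat\vartheta,\hat\tau)=0,\qquad \hat{\mathcal J}:=\mathcal J(\hat H)=\lambda/\hat\tau .\tag{2.4}$$

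We then put $\hat\sigma:=\|\hat a\|_n/\hat{\mathcal J}$. If $\hat\tau=0$, we put $\hat\sigma:=0$. No preliminary estimator and no discretization are involved.

We say that a pair $(\hat\vartheta,\hat\sigma)$ is *valid up to $\Delta$* if, for every $b\ne0$, the statistic

$$T:=\frac{\sqrt n\,b'(\hat\vartheta-\vartheta)}{\hat\sigma\,(b'\Sigma^{-1}b)^{1/2}}\qquad(0/0:=0)$$

has the following two properties:

(i) $\mathrm P(|T|\le x)\ge2\Phi(x)-1-\Delta$ for all $x\ge0$;

(ii) if the errors are almost surely distinct, then $\sup_x|\mathrm P(T\le x)-\Phi(x)|\le\Delta$.

**Proposition 2.2.** *Under Assumptions (A)–(C), the pair $(\hat\vartheta,\hat\sigma)$ is valid up to $C\eta^\gamma$.*

Property (i) is one-sided because heavy ties can produce $\hat\tau=0$. Outside an event of small probability, one then has $\hat\vartheta=\vartheta$ exactly.

The main difficulty in the proof is that $\hat\tau$ need not concentrate, since $\tau\mathcal J(H_{\vartheta,\tau})$ may be almost constant over many orders of magnitude of $\tau$. A single-crossing inequality shows that the smoothed scores then hardly vary over that range either.

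The next result identifies what $\hat{\mathcal J}$ estimates.

**Proposition 2.3.** *Let the errors be i.i.d. with distribution $G$, and let Assumptions (B) and (C) hold.*

*(i) With probability at least $1-C\eta^\gamma$, either $\hat\tau=0$ and $\hat\vartheta=\vartheta$, or $\hat\tau>0$ and*

$$|\mathcal J(G_{\hat\tau})/\hat{\mathcal J}-1|\le3\eta^{1/20}.$$

*For continuous $G$, the first alternative can be omitted.*

*(ii) Let $G$ be fixed with $\mathcal I(G)<\infty$, and let $\eta\to0$ and $\lambda\to0$. Then $\hat{\mathcal J}\to\mathcal J(G)$ and $\|\hat a\|_n\to1$ in probability.*

In the setting of (ii), if $\mathcal J(G)>0$, then $\hat\vartheta$ has the asymptotic variance of the classical R-estimator.

## 3. Adaptive one-step R-estimation

From now on $\varphi=\Phi^{-1}$, so that $\bar\lambda=1$. Following Beran [1], we expand the unknown optimal score in a trigonometric basis, whose coefficients are cross-information quantities.

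Fix an integer $L\ge1$ and let $\psi_j(u):=\sqrt2\cos(\pi ju)$, $j=1,\dots,L$. Suppose that $\hat\tau>0$. Let $\hat a^{(j)}\in\mathbb R^n$ be given by (2.1) at $(\hat\vartheta,\hat\tau)$, with $\psi_j$ in place of $\varphi$. The vectors

$$\hat e_j:=\hat a^{(j)}-\hat\kappa_j\hat a,\qquad \hat\kappa_j:=\mathcal J(\psi_j;\hat H)/\hat{\mathcal J},$$

correspond to scores whose cross-information at $\hat H$ is zero. Adding them to $\hat a$ therefore changes the variance of the rank statistic but, to first order, not its slope. Define

$$\hat\omega:=\operatorname*{argmin}_{\omega\in\mathbb R^L}\Big\{\Big\|\hat a+\sum_j\omega_j\hat e_j\Big\|_n^2+\frac{|\omega|^2}{L}\Big\},\qquad\tilde a:=\hat a+\sum_j\hat\omega_j\hat e_j,\tag{3.1}$$

$$\tilde\vartheta:=\hat\vartheta+\frac{1}{n\hat{\mathcal J}}\,\Sigma^{-1}\sum_i x_i\tilde a_i,\qquad\tilde\sigma:=\|\tilde a\|_n/\hat{\mathcal J}.\tag{3.2}$$

If $\hat\tau=0$, put $\tilde\vartheta:=\hat\vartheta$ and $\tilde\sigma:=0$.

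Let $n\sigma_{\rm LS}^2$ be the residual sum of squares of the least squares fit with intercept. The Chernoff–Savage property now holds sample by sample.

**Proposition 3.1.** *Let $\varphi=\Phi^{-1}$, $0<\lambda\le1/2$ and $L\ge1$. For every data set, $\tilde\sigma\le\hat\sigma\le\sigma_{\rm LS}$.*

Our main result is the following.

**Proposition 3.2.** *Let $\varphi=\Phi^{-1}$, and let Assumptions (A) and (C) hold.*

*(i) The pair $(\tilde\vartheta,\tilde\sigma)$ is valid up to $CL^{18}\eta^\gamma$.*

*(ii) Let the errors be i.i.d. with any distribution $G$ of variance $\sigma^2\in(0,\infty)$, and let $L^{18}\eta^\gamma\le1$. With probability at least $1-C\eta^\gamma$,*

$$\tilde\sigma^2\le\frac{1+C(\lambda^{10}L)^{-1/3}}{\mathcal I(G_{2\lambda\sigma})}.$$

*(iii) Let the errors be i.i.d. with a fixed distribution $G$ such that $\mathcal I(G)<\infty$. Let $\lambda\to0$, $L\to\infty$ and $L^{18}\eta^\gamma\to0$. Then $\tilde\sigma^2\to1/\mathcal I(G)$ in probability and, for any sequence $b\neq0$,*

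$$\frac{\sqrt n\,b'(\tilde\vartheta-\vartheta)}{(b'\Sigma^{-1}b)^{1/2}}\ \xrightarrow{\ d\ }\ \mathcal N\big(0,1/\mathcal I(G)\big).$$

For example, take $L=\lceil\log(1/\eta)\rceil$ and $\lambda=L^{-1/11}/2$. These values depend on the design only. As $\eta\to0$, they eventually meet all the conditions on $L$ and $\lambda$, and all the remainders tend to zero.

Parts (i) and (ii) together give a smoothed Fisher information bound for regression slopes, without symmetry and without knowledge of $\sigma$. At fixed confidence levels, this answers for slopes the questions of [12] recalled in Section 1.3. We do not obtain the exponential tail bounds proved there for location.

## 4. Conclusion

The cross-information of $G$ cannot be estimated uniformly, but inference on slopes does not require it. The cross-information of a suitably smoothed law can be estimated uniformly, and it is a by-product of (2.3). Under exchangeable errors and $k^2h\to0$, this gives R-estimation the uniform asymptotic validity of rank tests, and that validity is compatible with full adaptivity.

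The results do not cover intercepts, heteroskedastic errors or time series. Our exponent $\gamma$ is very small, because it was chosen to keep the proofs short. The bounds establish uniformity and are not numerical guarantees at moderate sample sizes. The best exponent remains unknown.

## Appendix A: Proofs of Propositions 2.1–2.3

Put $\gamma:=1/4000$, $M:=\eta^{-\gamma}$ and $\rho:=\eta^{1/20}=M^{-200}$. In proving probability bounds, we may assume that $\eta$ is below any given constant depending on $\varphi$, since otherwise they hold for large $C$. Note that $1/n\le h\le\eta$.

### A.1. A representation through quantiles

Let $w(u):=u(1-u)$. Assumption (B) gives $|\varphi|\le Cw^{-1/3}$, hence $\int w^{2/5}d\varphi<\infty$. For a function $y\ge0$ and $0<\theta\le1$, Jensen's inequality yields

$$\int\min(y^\theta,w^{4/9})\,d\varphi\le\int y^{\theta/10}w^{2/5}d\varphi\le C\Big(\int y\,w^{2/5}d\varphi\Big)^{\theta/10}.\tag{A.1}$$

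For a random variable $f$ with $|f|\le1$, Hölder's inequality yields

$$\mathsf E|\xi f|\le C(\mathsf E|f|)^{9/10}.\tag{A.2}$$

Since $\int\varphi=0$, we have $\varphi(v)=\int(u-1\{v\le u\})\,d\varphi(u)$ for almost every $v$.

For given $t$, $\tau>0$ and $u\in(0,1)$, put $q:=H_{t,\tau}^{-1}(u)$ and

$$z_i:=\frac{q-Z_i(t)}{\tau},\qquad\pi_i:=\Phi(z_i),\qquad p:=\frac1n\sum_i\Phi'(z_i),\qquad V:=\frac1n\sum_i1\{\xi\le z_i\}.$$

Also put $S_u:=-n^{-1/2}\sum_ic_i\pi_i$. Then $\mathsf EV=n^{-1}\sum_i\pi_i=u$, $p=-\mathsf E\,\xi V$, and

$$a_i=\int(u-\pi_i)\,d\varphi,\qquad S=\int S_u\,d\varphi,\qquad\tau\mathcal J(H_{t,\tau})=\int p\,d\varphi.\tag{A.3}$$

Since $\mathsf E|V-u|\le2w$, (A.2) gives $p\le Cw^{9/10}$. With Hölder's inequality, it follows that

$$\int p^{1/2}d\varphi\le C,\qquad\int p^{7/8}d\varphi\le C\Big(\int p\,d\varphi\Big)^{3/4}.\tag{A.4}$$

Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of $\xi$. The variable $W:=Z_\iota(t)+\tau\xi$ has distribution $H_{t,\tau}$, and $a_\iota=\mathsf E[\varphi(H_{t,\tau}(W))\mid\iota]$. Hence

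$$\sum_ia_i=0,\qquad\|a\|_n\le1,\qquad n^{-1}\sum_i|a_i|^3\le C.$$

For any $W$ with finite variance and quantile function $Q$, the minimal check loss [23] is

$$D_u(W):=\min_q\mathsf E\big[(u-1\{W<q\})(W-q)\big]=\int_0^1(u-1\{v\le u\})Q(v)\,dv.$$

This functional is sublinear, and $D_u(W)\le w^{1/2}(\mathsf EW^2)^{1/2}$. By Fubini's theorem, $D(t,\tau)=\int D_u(Z_\iota(t)+\tau\xi)\,d\varphi(u)$, so $D$ is convex and Lipschitz. For $\tau>0$, the integrand has gradient $(-n^{-1/2}\Sigma^{1/2}S_u,\ p)$ by the envelope theorem. Dominated convergence gives (2.2).

Conditional Jensen inequalities give $D(t,\tau)\ge\max\{\bar\lambda\tau,D(t,0)\}$. Moreover, $D(t,0)\to\infty$ as $|t|\to\infty$, by sublinearity and because $D_u(-x_\iota't)>0$ for $t\ne0$. As $D-\lambda\tau\ge D/2$, the program (2.3) has a solution.

### A.2. An event determined by the ranks

Let $R_i$ be the rank of $\varepsilon_i$, with ties broken at random. The vector of ranks is a uniform permutation, independent of the ordered errors. Until the end of Section A.4, we condition on the ordered errors.

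Fix $b\neq0$ and let $\ell:=\Sigma^{-1/2}b/|\Sigma^{-1/2}b|$. For $v\in\{0,1/n,\dots,1\}$, define

$$W_1(v):=n^{-1/2}\sum_{R_i\le nv}c_i,\qquad W_2(v):=n^{-1}\sum_{R_i\le nv}(c_ic_i'-I).$$

Let $\Omega$ be the event that, for all such $v$ and $v'$,

$$|W_1(v)|\le M\sqrt k\,w(v)^{4/9},\qquad\|W_2(v)\|\le M\sqrt{kh}\,w(v)^{4/9},\tag{A.5}$$

$$|\ell'W_1(v)|\le Mw(v)^{4/9},\qquad|\ell'W_1(v)-\ell'W_1(v')|\le M(|v-v'|+h)^{1/5}.\tag{A.6}$$

**Lemma A.1.** $\mathrm P(\Omega)\ge1-C/M^2$.

*Proof.* Let $d_1,\dots,d_n$ be Euclidean vectors with sum zero, and put $P_j:=\sum_{R_i\le j}d_i$. The sequence $P_j/(n-j)$, $j<n$, is a martingale, and $\mathrm E|P_j|^2\le(j/n)\sum_i|d_i|^2$. For $J\le n/2$, Doob's inequality gives

$$\mathrm E\max_{j\le J}|P_j|^2\le16(J/n)\sum_i|d_i|^2.$$

Sum over dyadic ranges of $j/n$, and treat $j>n/2$ by symmetry. This gives

$$\mathrm E\max_{0<j<n}\frac{|P_j|^2}{w(j/n)^{8/9}}\le C\sum_i|d_i|^2.$$

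For $W_1$, $W_2$ (in Frobenius norm) and $\ell'W_1$, the sum $\sum_i|d_i|^2$ is at most $k$, $kh$ and $1$, respectively. Markov's inequality settles the first three bounds.

For the fourth, take $d_i=\ell'c_i/\sqrt n$, so that $d_i^2\le h$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding [17], Theorem 4). Thus $\mathrm EP_J^4\le3(J/n)^2+hJ/n$. By Doob's inequality, the same bound holds up to a constant for $\mathrm E\max_{j\le J}P_j^4$ when $J\le n/2$.

Given $\delta\in[h,1/2]$, split the ranks into at most $3/\delta$ blocks of length at most $\lfloor n\delta\rfloor$. By exchangeability,

$$\mathrm E\max_{|v-v'|\le\delta}|\ell'W_1(v)-\ell'W_1(v')|^4\le C\delta.$$

Divide by $\delta^{4/5}$, sum over $\delta=h,2h,4h,\dots$, and apply Markov's inequality. Increments with $|v-v'|>1/4$ are controlled by the weighted maximum above. ∎

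At $t=\vartheta$ we have $V=G_n(q-\tau\xi)$, where $G_n$ is the empirical distribution function of the errors. Also $\{\xi\le z_i\}=\{R_i\le nV\}$. Therefore

$$S_u=-\mathsf E\,W_1(V).\tag{A.7}$$

By concavity, $\mathsf E\,w(V)^{8/9}\le w(u)^{8/9}$. Hence, for any square-integrable $\chi$,

$$\mathsf E\big[|\chi(\xi)|\,w(V)^{4/9}\big]\le(\mathsf E\chi^2(\xi))^{1/2}\,w(u)^{4/9}.\tag{A.8}$$

In particular, on $\Omega$ and for all $\tau>0$,

$$|S(\vartheta,\tau)|\le CM\sqrt k,\qquad\int|\ell'S_u|\,d\varphi\le CM.\tag{A.9}$$

### A.3. Proof of Proposition 2.1

Let $\Lambda=\Lambda(\tau):=\tau\mathcal J(H_{\vartheta,\tau})$. Unmarked quantities are evaluated at $(\vartheta,\tau)$. A superscript $s$ indicates evaluation at

$$t=\vartheta+\frac{\tau}{\Lambda\sqrt n}\,\Sigma^{-1/2}s.$$

The proposition follows from Lemma A.1 and the first inequality of the next lemma.

**Lemma A.2.** *On $\Omega$, if $\Lambda\ge\eta^{1/3}/2$ and $|s|\le M^2\sqrt k$, then*

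$$\int\Big|S_u^s-S_u+\frac p\Lambda\,s\Big|\,d\varphi\le\rho,\qquad\int|p^s-p|\,d\varphi\le\rho\Lambda,\qquad\int\|\pi^s-\pi\|_n\,d\varphi\le\rho.$$

*Proof.* Put $\delta:=M^2\sqrt{kh}/\Lambda\le2M^2\eta^{1/6}\le1/2$. Each residual moves by at most $\tau\delta$, and hence so does $q$. Thus $|z_i^s-z_i|\le2\delta$.

Let $f(z):=e^{-7z^2/16}$. For $|\Delta|\le1$,

$$|\Phi'(z+\Delta)-\Phi'(z)|\le C|\Delta|f(z),\qquad\frac{(\Phi'(z+\Delta)-\Phi'(z))^2}{\Phi'(z+\Delta)}\le C\Delta^2f(z),\tag{A.10}$$

and $|\Phi(z+\Delta)-\Phi(z)|\le C|\Delta|f(z)$. Jensen's inequality gives $n^{-1}\sum_if(z_i)\le Cp^{7/8}$, and $f^2\le C\Phi'$. Hence

$$|p^s-p|\le C\delta p^{7/8},\qquad\|\pi^s-\pi\|_n\le C\delta p^{1/2}.$$

Since $\delta\Lambda^{-1/4}\le CM^2\eta^{1/12}$, the second and third assertions follow from (A.4).

For the first, let $m^s:=n^{-1}\sum_i\Phi'(z_i^s)c_i$. Differentiating the constraint $\sum_i\Phi(z_i^s)=nu$ gives $\nabla_sz_i^s=(c_i-m^s/p^s)/(\Lambda\sqrt n)$. The Jacobian of $S_u^s$ is therefore $-\Gamma^s/\Lambda$, where

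$$\Gamma^s:=\frac1n\sum_i\Phi'(z_i^s)c_ic_i'-\frac{m^sm^{s\prime}}{p^s}.$$

Both $\Phi'(z)$ and $f(z)$ have the form $-\mathsf E[\chi(\xi)1\{\xi\le z\}]$ with $\mathsf E\chi^2(\xi)<\infty$. One takes $\chi(y)=y$ for the former, and a multiple of $ye^{y^2/16}$ for the latter. Thus, for instance, $n^{-1}\sum_i\Phi'(z_i)(c_ic_i'-I)=-\mathsf E\,\xi W_2(V)$. With $K:=M\sqrt{kh}\,w^{4/9}$, (A.5) and (A.8) give

$$\Big\|\frac1n\sum_i\Phi'(z_i)c_ic_i'-pI\Big\|\le K,\qquad\Big\|\frac1n\sum_if(z_i)c_ic_i'\Big\|\le C(p^{7/8}+K),\qquad\sqrt{nh}\,|m^0|\le K.$$

By (A.10), the first term of $\Gamma^s$ is within $C(\delta p^{7/8}+K)$ of $pI$.

For the second term there are two cases. If $|m^s|\le2|m^0|$, the bound $|m^s|\le\sqrt{nh}\,p^s$ gives $|m^s|^2/p^s\le2K$. Otherwise $|m^s|\le2|m^s-m^0|$, and the Cauchy–Schwarz inequality with (A.10) gives

$$|m^s-m^0|^2\le C\delta^2p^s(p^{7/8}+K).$$

In both cases $\|\Gamma^s-pI\|\le C(\delta p^{7/8}+K)$, uniformly over the ball. Integrate along the segment from $0$ to $s$, and then in $u$. By (A.4), the first integral in the lemma is at most

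$$\frac{CM^2\sqrt k}{\Lambda}\big(\delta\Lambda^{3/4}+M\sqrt{kh}\big)\le CM^4\eta^{1/12}\le\rho.\qquad∎$$

### A.4. Proof of Proposition 2.2

*Step 1: locating the minimizer.* We work on $\Omega$. Let $\tau>0$ satisfy $\Lambda(\tau)\ge\lambda/2$. On the sphere $|s|=M^2\sqrt k$, Lemma A.2 and (A.9) give

$$-s'S^s/|s|\ge M^2\sqrt k-CM\sqrt k-\rho\ge1.$$

Use the coordinates $\Sigma^{1/2}(t-\vartheta)$. By (2.2) and convexity, $D(\cdot,\tau)$ has radial derivative at least $n^{-1/2}$ at every radius beyond

$$r_\tau:=M^2\sqrt k\,\tau/(\Lambda(\tau)\sqrt n).$$

All minimizers of $D(\cdot,\tau)$ therefore have $|s|\le M^2\sqrt k$.

Suppose that some positive $\tau_0\ge\hat\tau$ has $\Lambda(\tau_0)=\lambda/2$, and let $t_0$ minimize $D(\cdot,\tau_0)$. At $(t_0,\tau_0)$, the objective in (2.3) has zero gradient in $t$. By Lemma A.2, its derivative in $\tau$ is at most $(1+\rho)\lambda/2-\lambda<0$. So $(t_0,\tau_0)$ is not a minimizer, while by convexity no point with $\tau\le\tau_0$ does better. This is a contradiction.

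By dominated convergence, $\Lambda$ is continuous and tends to $\bar\lambda$ at infinity. We conclude that

$$\Lambda(\tau)>\lambda/2\quad\text{for all positive }\tau\ge\hat\tau.\tag{A.11}$$

Suppose that $\hat\tau=0$. Then $r_\tau\to0$ as $\tau\to0$, and in the limit

$$D(t,0)\ge D(\vartheta,0)+n^{-1/2}|\Sigma^{1/2}(t-\vartheta)|.$$

Hence $\hat\vartheta=\vartheta$ and $T=0$. This case cannot occur with distinct errors. Indeed, for distinct errors $\limsup_{\tau\to0}p\le1/n$ at each $u$. Since $p\le Cw^{9/10}$, Fatou's lemma gives $\limsup_{\tau\to0}\Lambda(\tau)\le Cn^{-1/2}<\lambda/2$, contrary to (A.11).

If instead $\hat\tau>0$, Lemma A.2 applies at $(\hat\vartheta,\hat\tau)$. With (2.4), it shows that $\hat\tau$ belongs to

$$\mathcal T:=\{\tau>0:|\Lambda(\tau)-\lambda|\le2\rho\lambda\}.$$

This set depends on the ordered errors only. If it is empty, then $T=0$ on $\Omega$, the errors have ties, and there is nothing more to prove. Otherwise fix $\tau^*\in\mathcal T$. Stars will indicate evaluation at $(\vartheta,\tau^*)$, and hats evaluation at $(\hat\vartheta,\hat\tau)$.

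*Step 2: replacing $\hat\tau$ by $\tau^*$.* Let $\tau_1<\tau_2$, with corresponding quantities $V_1,V_2,p_1,p_2$ at $t=\vartheta$. The lines $q_1-\tau_1\xi$ and $q_2-\tau_2\xi$ cross at one point $\xi_0$, so $(\xi-\xi_0)(V_1-V_2)\ge0$. Put $y:=\mathsf E|V_1-V_2|$. We have $\mathsf EV_1=\mathsf EV_2$, and the event $|\xi-\xi_0|\le y/2$ has probability at most $y/2$. Consequently

$$p_2-p_1=\mathsf E\big[|\xi-\xi_0|\,|V_1-V_2|\big]\ge y^2/4.\tag{A.12}$$

If both $\tau_1$ and $\tau_2$ lie in $\mathcal T$, then $\int|p_2-p_1|\,d\varphi\le4\rho\lambda$ and $\int y^2d\varphi\le16\rho$.

On $\Omega$, (A.6), (A.7) and Jensen's inequality show that the two values of $\ell'S_u$ differ by at most

$$2M\min\{(y+h)^{1/5},w^{4/9}\}.$$

By (A.1), applied to $(y+h)^2$, this integrates to at most $CM\rho^{1/100}=C/M$.

The two vectors $\pi$ differ by at most $y^{1/2}$ in the norm $\|\cdot\|_n$, and $y\le4w$. By (A.1) again, this difference integrates to at most $C\rho^{1/40}=CM^{-5}$.

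Now let $N:=\sqrt n\,\hat{\mathcal J}\,\ell'\Sigma^{1/2}(\hat\vartheta-\vartheta)$, so that $T=N/\|\hat a\|_n$. On $\Omega\cap\{\hat\tau>0\}$, Lemma A.2, (2.4) and (A.9) give $|N|\le CM$. Combining Lemma A.2 with the preceding bounds, we obtain on this event

$$\int|\hat p-p^*|\,d\varphi\le6\rho\lambda,\qquad\int\|\hat\pi-\pi^*\|_n\,d\varphi\le CM^{-5},\tag{A.13}$$

$$\int\big|\ell'\hat S_u-\ell'S_u^*+\hat p\,N/\lambda\big|\,d\varphi\le C/M.\tag{A.14}$$

Since $\int\hat S_u\,d\varphi=0$ and $\int\hat p\,d\varphi=\lambda$, it follows that

$$|N-\ell'S^*|\le C/M,\qquad\|\hat a-a^*\|_n\le CM^{-5}.\tag{A.15}$$

*Step 3: the scores do not degenerate.* The function $U:=\Phi'\circ\Phi^{-1}$ has $\int(U')^2=1$, so $|U(v)-U(v')|\le|v-v'|^{1/2}$. Put $\bar y:=n^{-2}\sum_{i,j}|\pi_i^*-\pi_j^*|\le2w$. Then

$$U(u)-p^*=\frac1n\sum_i\big(U(u)-U(\pi_i^*)\big)\le\bar y^{1/2}.$$

The sign of $\pi_i^*-\pi_j^*$ does not depend on $u$. Hence $\int\bar y\,d\varphi=n^{-2}\sum_{i,j}|a_i^*-a_j^*|\le2\|a^*\|_n$. As $\int U\,d\varphi=\bar\lambda$, (A.1) gives

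$$\bar\lambda/4\le\bar\lambda-\Lambda(\tau^*)\le C\|a^*\|_n^{1/20}.$$

Thus $\|a^*\|_n\ge1/C$.

*Step 4: normal approximation.* Let $d_i:=\ell'c_i/\sqrt n$. Then $\sum d_i=0$, $\sum d_i^2=1$ and $\sum|d_i|^3\le\sqrt h$. We use Bolthausen's theorem [3] in the following form. For any nonrandom $\alpha\ne0$ with $\sum_j\alpha_j=0$,

$$\sup_x\Big|\mathrm P\Big(\frac{\sum_id_i\alpha_{R_i}}{\|\alpha\|_n}\le x\Big)-\Phi(x)\Big|\le C\sqrt h\;\frac{n^{-1}\sum_j|\alpha_j|^3}{\|\alpha\|_n^3}.\tag{A.16}$$

The exact variance of the ratio is $n/(n-1)$, and the effect of this factor is absorbed in $C$.

We have $a_i^*=\alpha_{R_i}$ for a vector $\alpha$ determined by the ordered errors. So $T^*:=\ell'S^*/\|a^*\|_n$ is within $C\sqrt h$ of $\Phi$ in Kolmogorov distance. By (A.9), (A.15) and Step 3, on $\Omega$ either $|T-T^*|\le C/M$, or the errors have ties and $T=0$. Apply Lemma A.1 and integrate over the ordered errors. ∎

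### A.5. Proof of Proposition 2.3

(i) The martingale argument of Lemma A.1 applies equally to the uniform empirical process divided by $1-v$. Outside an event of probability $C/M^2$, therefore,

$$|G_n-G|\le Mn^{-1/2}w(G)^{4/9}\quad\text{on }\mathbb R.$$

Fix $\tau$ and $u$, and put $q^G:=G_\tau^{-1}(u)$. Define

$$V^G:=G(q^G-\tau\xi),\qquad V^\circ:=G_n(q^G-\tau\xi),\qquad p^G:=-\mathsf E\,\xi V^G=\tau G_\tau'(q^G).$$

By concavity, $\mathsf E|V^\circ-V^G|\le Mn^{-1/2}w^{4/9}$. The difference $V-V^\circ$ has constant sign, so

$$\mathsf E|V-V^\circ|=|u-\mathsf EV^\circ|\le\mathsf E|V^G-V^\circ|.$$

By (A.2), $\int|p-p^G|\,d\varphi\le CM\eta^{9/20}\le\rho\lambda$, simultaneously for all $\tau$. Together with Lemma A.2, this gives, on $\Omega$ and at $\tau=\hat\tau>0$,

$$\int|\hat p-p^G|\,d\varphi\le3\rho\lambda.\tag{A.17}$$

Dividing by $\lambda$ proves the stated bound. The case $\hat\tau=0$ was treated in Step 1 of Section A.4.

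(ii) Inequality (A.12) also holds with $G$ in place of $G_n$. Thus $\tau\mathcal J(G_\tau)$ is positive and nondecreasing. Its value at $\hat\tau$ is at most $2\lambda$ with probability tending to one, so $\hat\tau\to0$ in probability.

Finite Fisher information makes $g$ uniformly continuous. Hence $G_\tau'\to g$ and $G_\tau\to G$ uniformly as $\tau\to0$. Since $g$ is constant on each set $\{G=u\}$, we get $G_\tau'(G_\tau^{-1}(u))\to g(G^{-1}(u))$ for every $u$. By the Cauchy–Schwarz inequality,

$$G_\tau'(G_\tau^{-1}(u))\le(\mathcal I(G_\tau)w)^{1/2}\le(\mathcal I(G)w)^{1/2}.$$

Dominated convergence now gives

$$\mathcal J(\psi;G_\tau)\to\mathcal J(\psi;G)\quad\text{as }\tau\to0,\tag{A.18}$$

for $\psi=\varphi$ and for every Lipschitz $\psi$. With (i), this proves that $\hat{\mathcal J}\to\mathcal J(G)$.

Finally, $1-\|\hat a\|_n^2$ is the mean conditional variance of $\varphi(\hat H(W))$ given $\iota$. Minkowski's inequality, the bound $\Phi(1-\Phi)\le C\Phi'$ and (A.1) give

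$$(1-\|\hat a\|_n^2)^{1/2}\le\int\Big(\frac1n\sum_i\hat\pi_i(1-\hat\pi_i)\Big)^{1/2}d\varphi\le C\int\min(\hat p,w)^{1/2}d\varphi\le C\lambda^{1/20}.\qquad∎$$

## Appendix B: Proofs of Propositions 3.1 and 3.2

### B.1. Proof of Proposition 3.1

We may assume that $\hat\tau>0$. Taking $\omega=0$ in (3.1) shows that $\tilde\sigma\le\hat\sigma$.

We next recall the argument of Gastwirth and Wolff [10]. Let $H$ have a smooth positive density and finite variance, and put $\theta:=H^{-1}\circ\Phi$. Then $\mathcal J(H)=\mathsf E[1/\theta'(\xi)]$ and $\int\Phi^{-1}H^{-1}=\mathsf E\,\xi\theta(\xi)=\mathsf E\theta'(\xi)$. By the Jensen and Cauchy–Schwarz inequalities,

$$1/\mathcal J(H)\le\int\Phi^{-1}H^{-1}\le(\operatorname{Var}H)^{1/2}.\tag{B.1}$$

Let $t_{\rm LS}$ be the least squares estimate. Since $\hat\vartheta$ minimizes $D(\cdot,\hat\tau)$,

$$1/\hat{\mathcal J}\le D(\hat\vartheta,\hat\tau)\le D(t_{\rm LS},\hat\tau)\le(\sigma_{\rm LS}^2+\hat\tau^2)^{1/2}.$$

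As $\hat\tau=\lambda/\hat{\mathcal J}$, this reads $(1-\lambda^2)/\hat{\mathcal J}^2\le\sigma_{\rm LS}^2$.

The variable $X:=\varphi(\hat H(Z_\iota(\hat\vartheta)+\hat\tau\xi))$ satisfies $\mathsf EX^2=1$, $\mathsf E[X\mid\iota]=\hat a_\iota$ and $\mathsf E\,\xi X=\int\hat p\,d\varphi=\lambda$. Since $\xi$ is orthogonal to all functions of $\iota$, Bessel's inequality gives $\|\hat a\|_n^2\le1-\lambda^2$. Hence $\hat\sigma\le\sigma_{\rm LS}$. ∎

### B.2. Proof of Proposition 3.2(i)

We may assume that $L^{18}\le M$. Condition on the ordered errors. The case $\hat\tau=0$ is handled as in Section A.4, so we work on $\Omega\cap\{\hat\tau>0\}$. With $N$ and $d$ as in that section, the studentized statistic is

$$\tilde T=(N+d'\tilde a)/\|\tilde a\|_n.$$

Because $\varphi'\ge\sqrt{2\pi}$, we have $|d\psi_j|\le2L\,d\varphi$. Thus $\hat\kappa_j=\lambda^{-1}\int\hat p\,d\psi_j$ satisfies $|\hat\kappa_j|\le2L$. Put $\kappa_j^*:=\lambda^{-1}\int p^*d\psi_j$, and define $e_j^*$, $\omega^*$ and $\tilde a^*$ from the starred quantities as in Section 3. The vector $\omega^*$ depends on the ordered errors only. By (A.9) and (A.13),

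$$|\hat\kappa_j-\kappa_j^*|\le CL\rho,\qquad\|\hat e_j-e_j^*\|_n\le CLM^{-5},\qquad\|e_j^*\|_n\le CL,\qquad|d'e_j^*|\le CLM.$$

The signed measure $d\psi_j-\hat\kappa_j\,d\varphi$ is dominated by $4L\,d\varphi$ and integrates $\hat p$ to zero. The term involving $N$ in (A.14) therefore cancels, and

$$|d'\hat e_j-d'e_j^*|\le CL/M.\tag{B.2}$$

Let $\hat B$ and $B^*$ be the matrices with columns $\hat e_j/\sqrt n$ and $e_j^*/\sqrt n$. Their norms are at most $CL^{3/2}$, and $\|\hat B-B^*\|\le CL^{3/2}M^{-5}$. The solution of (3.1) satisfies

$$(\hat B'\hat B+I/L)\,\hat\omega=-\hat B'\hat a/\sqrt n,\qquad\tilde a=(I+L\hat B\hat B')^{-1}\hat a,\qquad|\hat\omega|\le L^{1/2},$$

and the same relations hold with stars. Subtracting the two normal equations gives $|\hat\omega-\omega^*|\le CL^{9/2}M^{-5}$. Using $d'\hat a=0$, (A.15) and (B.2), we obtain

$$\|\tilde a-\tilde a^*\|_n\le CL^6M^{-5},\qquad|N+d'\tilde a-d'\tilde a^*|\le CL^6/M.$$

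Step 3 of Section A.4 and the preceding bounds also give

$$\|\tilde a^*\|_n\ge\frac{\|a^*\|_n}{1+L\|B^*\|^2}\ge\frac1{CL^4},\qquad|d'\tilde a^*|\le CL^2M,\qquad\frac1n\sum_i|\tilde a_i^*|^3\le CL^6.$$

Consequently $\tilde T$ is within $CL^{16}/M$ of $d'\tilde a^*/\|\tilde a^*\|_n$. By (A.16), the latter is within $CL^{18}\sqrt h$ of $\Phi$ in Kolmogorov distance. We conclude as in Step 4 of Section A.4. ∎

### B.3. Proof of Proposition 3.2(ii)

The claim is trivial when $\hat\tau=0$, so we work on the event where (A.17) holds. Put $\mathcal I_L(H):=\sum_{j\le L}\mathcal J^2(\psi_j;H)$.

If $\hat\kappa\ne0$, insert $\omega=\hat\kappa/|\hat\kappa|^2$ in (3.1). Then $\hat a+\sum_j\omega_j\hat e_j=\sum_j\omega_j\hat a^{(j)}$. By Jensen's inequality and the orthonormality of the $\psi_j$, this vector has norm at most $|\omega|$. Hence

$$\tilde\sigma^2\,\mathcal I_L(\hat H)\le1+1/L,$$

which is also true if $\hat\kappa=0$. By (A.17), $|\mathcal J(\psi_j;\hat H)-\mathcal J(\psi_j;G_{\hat\tau})|\le6L\rho\hat{\mathcal J}$. Since $\tilde\sigma\hat{\mathcal J}\le1$ and $L^{3/2}\rho\le1/L$,

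$$\tilde\sigma^2\,\mathcal I_L(G_{\hat\tau})\le1+C/L.\tag{B.3}$$

No moment of $G$ has been used so far.

We claim that, whenever $\beta\ge\max(1,\sigma/\tau)$,

$$\tau^2\{\mathcal I(G_\tau)-\mathcal I_L(G_\tau)\}\le C(\beta^2/L)^{1/3}.\tag{B.4}$$

By scaling and translation, take $\tau=1$ and $G$ centered. Let $W=\varepsilon+\xi$, with $\varepsilon\sim G$ independent of $\xi$. The score of $W$ is $\zeta(x)=\mathrm E[\xi\mid W=x]$. It satisfies $\mathrm E\zeta^4(W)\le3$ and $\zeta'(x)=1-\operatorname{Var}(\varepsilon\mid W=x)\le1$.

For $A>0$, let $\zeta_A$ be $\zeta$ clipped at $\pm A$ and set to zero outside $[-A,A]$. Since $\zeta'\le1$, the total variation of $\zeta_A$ is at most $8A$. The $j$th cosine coefficient of $\zeta_A\circ G_1^{-1}$ is therefore at most $CA/j$ in absolute value. The Cauchy–Schwarz and Chebyshev inequalities give $\mathrm E(\zeta-\zeta_A)^2(W)\le C\beta/A$.

The numbers $\mathcal J(\psi_j;G_1)$ are the cosine coefficients of $\zeta\circ G_1^{-1}$, which has mean zero. By Parseval's identity, the left side of (B.4) is at most $C(A^2/L+\beta/A)$. The choice $A=(\beta L)^{1/3}$ proves (B.4).

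Now put $r:=2\lambda\sigma$. By (B.1) and (A.17),

$$\frac{\hat\tau}{(\sigma^2+\hat\tau^2)^{1/2}}\le\hat\tau\mathcal J(G_{\hat\tau})\le(1+3\rho)\lambda.$$

As $\lambda\le1/2$, this implies $\hat\tau\le r$. Recall also that $\tilde\sigma\le\hat\tau/\lambda$.

If $\hat\tau\le\lambda r$, then $\tilde\sigma^2\le r^2\le1/\mathcal I(G_r)$, as required. Otherwise (B.4) applies at $\hat\tau$ with $\beta=\lambda^{-2}$. Convolution does not increase Fisher information, so (B.3) gives

$$\tilde\sigma^2\mathcal I(G_r)\le\tilde\sigma^2\mathcal I(G_{\hat\tau})\le1+C/L+C\lambda^{-2}(\lambda^4L)^{-1/3}\le1+C(\lambda^{10}L)^{-1/3}.\qquad∎$$

### B.4. Proof of Proposition 3.2(iii)

We know from Section A.5 that $\hat\tau\to0$ in probability. By (A.18), $\mathcal I_{L_0}(G_{\hat\tau})\to\mathcal I_{L_0}(G)$ for every fixed $L_0$, and $\mathcal I_{L_0}(G)\uparrow\mathcal I(G)$ as $L_0\to\infty$. Thus (B.3) gives

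$$\varsigma_n:=\tilde\sigma\,\mathcal I(G)^{1/2}\le1+o_{\rm P}(1).$$

By part (i), $\tilde T$ is asymptotically standard normal. Both facts hold along any sequence of parameter values. It remains to show that $\varsigma_n\to1$.

Fix $x>0$ and let $\vartheta_1:=\vartheta+2x(n\mathcal I(G))^{-1/2}\Sigma^{-1/2}\ell$. Since $h\to0$ and $\mathcal I(G)<\infty$, the log-likelihood ratio of $\vartheta_1$ to $\vartheta$ is asymptotically $\mathcal N(-2x^2,4x^2)$ under $\vartheta$ ([13], Chapter VI). By the Neyman–Pearson lemma, the error probabilities of any test between these two values sum to at least $2\Phi(-x)-o(1)$.

Consider the test that rejects $\vartheta$ when $\varsigma_n\tilde T>x$, with $\tilde T$ centered at $\vartheta$. By the two facts above, its error probability under $\vartheta_1$ is at most $\Phi(-x)+o(1)$. Hence

$$\mathrm P_\vartheta(\varsigma_n\tilde T>x)\ge\Phi(-x)-o(1).$$

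The same argument applies to the lower tail.

Let $(Z,\varsigma)$ be any subsequential limit in distribution of $(\tilde T,\varsigma_n)$. Then $Z$ is standard normal, $0\le\varsigma\le1$, and $\varsigma|Z|$ is stochastically at least as large as $|Z|$. This forces $\varsigma=1$ almost surely, and both assertions follow. ∎
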